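# LIKELIHOOD INFERENCE FOR DISTRIBUTION FUNCTIONS UNDER SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Second order stochastic dominance is the order on which all risk averters agree. Here its nonparametric likelihood theory is developed for two independent samples of comparable sizes, with $N$ observations in all, from arbitrary distributions on $[0,\infty)$. The maximum likelihood estimators are derived. They lie within $O_p(N^{-1/2})$ of the empirical distributions in total variation, uniformly over all ordered pairs. Their weak limit is found for every contact set, provided that the pooled distribution is nondegenerate and has no atom at a positive lower endpoint. With no moment or smoothness condition, the likelihood ratio statistic for dominance is shown to exceed the squared norm of a Gaussian cone projection by at most $O_p(1)$, and to be within $O_p(1)$ of it when the two distributions coincide. This gives a test whose asymptotic level holds uniformly over the null hypothesis. The null law is not distribution free. For equal distributions that vary regularly at zero, the statistic grows like a constant times $\log N$. A regularly varying upper tail of index below two increases the constant, while an upper tail with finite variance does not affect it.

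*Key words and phrases:* Chi-bar-square, contact set, empirical likelihood, maximum likelihood, regular variation, total positivity, weak convergence.

## 1. Introduction

A distribution $G$ on $[0,\infty)$ dominates a distribution $F$ in the second order if

$$\int_0^tF(x)dx\ \ge\ \int_0^tG(x)dx\quad\text{for all }t>0. \tag{1.1}$$

This holds precisely when every increasing concave utility has at least as large an expectation under $G$ as under $F$. For the stronger, first order relation $F\ge G$, likelihood methods are classical. See Brunk, Franck, Hanson and Hogg (1966), Dykstra (1982) and Præstgaard and Huang (1996) for estimation, and Robertson and Wright (1981) for multinomial tests. That theory rests on isotonic regression and on invariance under monotone transformations. Neither is available for (1.1).

El Barmi (1993) maximized the likelihood under (1.1) for discrete distributions. Rojo and El Barmi (2003) noted that the general problem was open. They proposed other estimators and studied their weak convergence when (1.1) is strict. El Barmi and Marchev (2009) and Henzi (2023) constructed further alternatives. Henzi obtained a uniform error of order $N^{-1/4}$, up to logarithms, for Lipschitz distribution functions with exponential tails, and remarked that even consistency of the likelihood maximizer seemed intractable.

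The standard tests of (1.1) use unstudentized distances under support or moment conditions (Barrett and Donald (2003), Linton, Song and Whang (2010)). Arnold, Choe, Scarsini and Tsetlin (2026) give sequential tests. Likelihood ratios have been studied for multinomials (Liu and Wang (2003)), for the null hypothesis of nondominance on a restricted range (Davidson (2009), Davidson and Duclos (2013)), and in integrated pointwise form for the first order (El Barmi and McKeague (2013)). The null behavior of the full likelihood ratio for (1.1) does not appear to be known.

This paper solves the estimation and the testing problem for two independent, uncensored samples of comparable sizes on $[0,\infty)$. The difficulty is that the likelihood gives full weight to constraints far out in the tails, where the geometry depends on the unknown distributions and the noise is not Gaussian. Total positivity overcomes this. For *every* distribution, the constraints fall into $O(\log N)$ blocks whose correlations decay geometrically, and the departure from normality decays geometrically away from the two outermost blocks.

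Logarithmic degrees of freedom have precedents in Groeneboom and Pyke (1983), for concave majorants, and in the design-free bound of Bellec (2018) for convex regression. The limit of the estimators is a relative of the invelope process of Groeneboom, Jongbloed and Wellner (2001) and Chen and Wellner (2016).

Section 2 derives the estimators. Section 3 treats the likelihood ratio statistic and its calibration. Section 4 gives the rate and the weak limit of the estimators. Section 5 considers regularly varying tails, and Section 6 records the limits of the results. All proofs are in the appendix.

## 2. Two Sample Problem

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ be independent random samples from $F$ and $G$, with empirical distributions $F_n$ and $G_m$ and largest pooled observation $z$. Put

$$N=n+m,\qquad\lambda=n/N,\qquad\nu=nm/N.$$

It is assumed throughout that $\lambda_0\le\lambda\le1-\lambda_0$ for a fixed $\lambda_0>0$. Let $\mathcal P$ be the set of pairs satisfying (1.1). Unless a fixed pair is specified, $O_p$ statements are uniform over $\mathcal P$ and over these sample sizes. One letter denotes both a measure and its distribution function, and $Pf=\int f\,dP$.

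A lower bound on the support is essential. On the whole line, a vanishing mass placed far enough to the left enforces dominance at a vanishing cost in likelihood. No maximizer then exists when the empirical distributions violate the order.

Define

$$\kappa_t(x)=(1-x/t)_+\quad(0<t<\infty),\qquad\kappa_0=I_{\{0\}},\qquad\kappa_\infty=I_{[0,\infty)}.$$

Then $P\kappa_t=\int P(x)\pi_t(dx)$, where $\pi_t$ is uniform on $[0,t]$, while $\pi_0$ and $\pi_\infty$ evaluate at $0$ and $\infty-$. Condition (1.1) says that $F\kappa_t\ge G\kappa_t$ for all $t\in[0,\infty]$. The likelihood and the likelihood ratio statistic are

$$L(F,G)=\prod_iF\{X_i\}\prod_jG\{Y_j\},\qquad T=2\log\frac{L(F_n,G_m)}{\sup_{\mathcal P}L}.$$

Let $\mathcal U$ consist of the functions $u=\int\kappa_t\,\mu(dt)-\gamma$ with $-m\le u\le n$, where $\mu\ge0$ is a finite measure on $[0,\infty]$ and $\gamma$ is real. Set

$$\ell(u)=\sum_i\log\{1-u(X_i)/n\}+\sum_j\log\{1+u(Y_j)/m\}.$$

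The first result is an instance of empirical likelihood duality (Owen (2001)).

**Theorem 2.1.** *There is exactly one maximizer $(\hat F,\hat G)$ of $L$ over $\mathcal P$ with $\hat F$ carried by $\{0,X_1,\ldots,X_n\}$ and $\hat G$ carried by $\{Y_1,\ldots,Y_m,z\}$. Moreover $T=2\max_{\mathcal U}\ell$. Some maximizer $\hat u$ of $\ell$ satisfies*

$$(n-\hat u)\,d\hat F=n\,dF_n,\qquad(m+\hat u)\,d\hat G=m\,dG_m, \tag{2.1}$$

*and its measure $\hat\mu$ is carried by positive observations $t$ at which $\hat F\kappa_t=\hat G\kappa_t$.*

Thus both samples are reweighted through a single convex decreasing function, which is found from a finite concave program.

## 3. The Likelihood Ratio Statistic

Let $B$ be a Brownian bridge and $P$ a distribution on $[0,\infty]$. The process $Z_P(t)=\int B(P(x))\pi_t(dx)$ has covariance $\Gamma_P(s,t)=\mathrm{Cov}_P(\kappa_s,\kappa_t)$. Define

$$Q(P)=\sup_{\mu\ge0}\Big\{2\int Z_P\,d\mu-\iint\Gamma_P\,d\mu\,d\mu\Big\}. \tag{3.1}$$

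This is the squared norm of the projection of white noise on the cone of centered convex decreasing functions in $L^2(P)$. It has a chi-bar-square law when $P$ has finite support.

Write $P^*(x)=\{NP(x)+1\}/(N+2)$ for $0\le x<\infty$. This adds one pseudo-observation at $0$ and one at $\infty$. Put

$$H=(1-\lambda)F+\lambda G,\qquad H_N=(1-\lambda)F_n+\lambda G_m,$$

so that each sample is weighted by the relative size of the other. The main result places no condition on $F$ and $G$ beyond the null hypothesis.

**Theorem 3.1.** *Let $(F,G)\in\mathcal P$, $Q=Q(H^*)$, $\delta=EQ$ and $\tau^2=\mathrm{Var}\,Q$.*

(i) *The samples and $B$ can be defined on one probability space so that*

$$T\le Q+O_p(1),\qquad\text{and}\qquad T=Q+O_p(1)\ \text{ if }F=G.$$

(ii) *For an absolute constant $C$, $\delta\le C\log N$. Also $2\delta\le\tau^2\le4\delta$, and the Kolmogorov distance from $(Q-\delta)/\tau$ to $N(0,1)$ is at most $8/\sqrt\delta$.*

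(iii) *If $F=G$ is fixed and has no atom at the lower endpoint of its support, then $\delta\to\infty$ and $(T-\delta)/\tau\xrightarrow{D}N(0,1)$.*

Every ordered pair is therefore dominated, up to $O_p(1)$, by the pair $(H,H)$. This suggests a test. Let $\hat q$ be the upper $\alpha$ quantile of $Q(H_N^*)$, computed given the data with an independent bridge. Each simulated value is a finite quadratic program. Reject (1.1) when $T>\hat q+d_N$, where $d_N\ge0$ is nonrandom.

**Theorem 3.2.** *Let $0<\alpha<1$ and $N\to\infty$.*

(i) *If $d_N\to\infty$, however slowly, then $\limsup\sup_{\mathcal P}\Pr(T>\hat q+d_N)\le\alpha$.*

(ii) *Along any sequence in $\mathcal P$ with $\delta\to\infty$, the limiting rejection probability is at most $\alpha$, even with $d_N=0$. It equals $\alpha$ if also $F=G$ and $d_N=o(\sqrt\delta)$.*

(iii) *If $d_N=o(N)$, the test is consistent against every fixed pair outside $\mathcal P$.*

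## 4. Asymptotic Theory of the Estimators

Although $T$ may diverge, the total mass that the estimators move remains of the parametric order.

**Theorem 4.1.** *Uniformly over $\mathcal P$,*

$$\|\hat F-F_n\|_{TV}+\|\hat G-G_m\|_{TV}=O_p(N^{-1/2}).$$

*In particular, $\sup_x|\hat F(x)-F(x)|$ and $\sup_x|\hat G(x)-G(x)|$ are $O_p(N^{-1/2})$, uniformly over $\mathcal P$.*

Now fix $(F,G)\in\mathcal P$ and let $n/N$ converge. In the rest of this section $\lambda$ and $H$ denote the limits, and $x_H$ is the lower endpoint of the support of $H$. Assume that

$$H\text{ is not a point mass, and }H\{x_H\}=0\text{ if }x_H>0. \tag{4.1}$$

Let $\phi_t$ be $\kappa_t$ standardized to mean zero and variance one under $H$, for $t\in S=(x_H,\infty)$. Adjoin $0$ to $S$ if $H\{0\}>0$. Adjoin $\infty$ if $H$ has finite variance, with $\phi_\infty$ the standardized version of $-x$. The contact set is

$$\mathcal C=\{t\in S:F\phi_t=G\phi_t\}.$$

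With independent Brownian bridges $B_1$ and $B_2$, put

$$V(t)=\sqrt\lambda\int\phi_t\,dB_2(G)-\sqrt{1-\lambda}\int\phi_t\,dB_1(F).$$

**Theorem 4.2.** *Assume* (4.1). *Almost surely there is a measure $\mu$ on $\mathcal C$, finite on compact subsets of $S$, such that*

$$\int H(\phi_s\phi_t)\,\mu(ds)\ge V(t)\quad\text{for all }t\in\mathcal C,\quad\text{with equality }\mu\text{-almost everywhere}. \tag{4.2}$$

*The function $U=\int\phi_t\,\mu(dt)$ belongs to $L^1(H)$ and is the same for all such measures. Jointly, and weakly in the supremum norm,*

$$\sqrt n(\hat F-F)(x)\ \to\ B_1(F(x))+\sqrt{1-\lambda}\,\mathrm{Cov}_F(I_{[0,x]},U),$$

$$\sqrt m(\hat G-G)(x)\ \to\ B_2(G(x))-\sqrt\lambda\,\mathrm{Cov}_G(I_{[0,x]},U).$$

If $\mathcal C$ is empty, the limits are those of the empirical distributions. Strictness of (1.1) for all $t>x_H$ does not ensure this. For example, equal means and finite variances put $\infty$ in $\mathcal C$.

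## 5. The Case of Regularly Varying Tails

For $b>0$, consider the stationary Gaussian process with correlation function

$$\rho_b(y)=\frac{b\,e^{-|y|/2}-\frac12e^{-b|y|}}{b-\frac12},$$

defined by continuity at $b=1/2$. Let $Q_b(l)$ be the program (3.1) for this process, with $\mu$ carried by $[0,l]$.

**Theorem 5.1.** *The limit $c(b)=\lim_{l\to\infty}EQ_b(l)/l$ exists, and $c(b)/\min(b,1)$ lies between two positive absolute constants. Let $F=G$ be fixed and regularly varying at $0$ with index $\theta\in(0,\infty)$. Then $\delta/\log N$ converges, and $T/\log N$ converges in probability, to*

(i) *$c(\frac12+\frac1\theta)$, if $F$ has finite variance;*

(ii) *$c(\frac12+\frac1\theta)+c(\frac1\beta-\frac12)$, if $1-F$ is regularly varying at $\infty$ with index $-\beta$, where $0<\beta<2$.*

The first order likelihood ratio is a rank statistic. Theorem 5.1 shows that the second order one is not even asymptotically distribution free. For instance, an exponential law and a Lomax law with tail index below two give different limits. The contribution of the upper tail vanishes at the rate $2-\beta$ as $\beta\uparrow2$.

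## 6. Extensions and Limitations

The remainder in Theorem 3.1 is bounded but is not claimed to vanish, which is why Theorem 3.2(i) carries a margin. Since $\delta=O(\log N)$, the normal approximation is slow. Condition (4.1) excludes an atom at a positive lower endpoint; when that endpoint is known, it can be taken as the origin. The one sample problem, censored data and the explicit evaluation of $c(b)$ are not treated here. No claim is made that $\hat F$ improves on $F_n$ in pointwise mean squared error.

## Appendix

The letter $C$ denotes constants. The letter $\xi$ denotes random variables that are at least one and $O_p(1)$, and that do not depend on $x$, $t$ or the block index. Both may change from line to line. For a kernel $\Gamma$, write $\Gamma\mu(t)=\int\Gamma(t,s)\mu(ds)$.

**Proof of Theorem 2.1.** Take an ordered pair, where the second member may have mass at $\infty$. Move to $0$ all mass of the first member that lies off the $X$ sample. Then move to $z$ all mass of the second that lies off the $Y$ sample. The likelihood does not decrease. Condition (1.1) is preserved, because the difference of the distribution functions does not decrease on $[0,z)$ and is zero afterwards.

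It therefore suffices to maximize over probability vectors on the pooled sample together with $0$. For these, (1.1) need only be imposed at the positive observations. Compactness gives a maximizer, and strict concavity makes the masses $\hat F\{X_i\}$ and $\hat G\{Y_j\}$ unique.

The constraints are linear, so Lagrange multipliers exist. Let $\hat\mu$ be those of the order constraints, and put $w=\int\kappa_t\,d\hat\mu$. Complementary slackness locates $\hat\mu$ as stated and gives $\hat Fw=\hat Gw=:\gamma$. Multiplying the stationarity conditions by the masses and summing shows that the two normalizing multipliers are $n+\gamma$ and $m-\gamma$. With $\hat u=w-\gamma$, these conditions become (2.1) and $-m\le\hat u\le n$. Hence $T=2\ell(\hat u)$.

For $u\in\mathcal U$, the inequality $\log y\le y-1$ gives

$$\sum_i\log\Big[\{1-u(X_i)/n\}\frac{\hat F\{X_i\}}{F_n\{X_i\}}\Big]\le-\hat Fu.$$

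The corresponding sum for the second sample is at most $\hat Gu$. Since $\hat Fu\ge\hat Gu$, it follows that $2\ell(u)\le T$. ∎

The remaining proofs use three lemmas. For a distribution $P$, let

$$K_P(x,y)=P(x\wedge y)\{1-P(x\vee y)\},\qquad\text{so that}\qquad\Gamma_P(s,t)=\iint K_P\,d\pi_s\,d\pi_t.$$

Consider an interval on which $\sigma(t)=\Gamma_P(t,t)^{1/2}$ is positive, and put $\rho(s,t)=\Gamma_P(s,t)/\{\sigma(s)\sigma(t)\}\ge0$. The Green's kernel $K_P$ and the kernel $I_{\{x\le t\}}$ are totally positive of order two. By the composition formula (Karlin (1968), Chapter 3), so is $\Gamma_P$. Therefore

$$\rho(s,t')\le\rho(s,t)\rho(t,t')\qquad(s\le t\le t'). \tag{A.1}$$

Cut the interval into consecutive *blocks* $I_j$ whose two endpoints have correlation $1/2$, or at least $1/2$ for a first or last block. Define

$$\zeta_j=\sup_{I_j}\frac{|Z_P|}{\sigma},\qquad a(t)=\int P(1-P)\,d\pi_t,\qquad r_j=\sup_{I_j}\frac a\sigma.$$

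**Lemma A.1.** *With absolute constants:* (i) *$\rho\ge1/2$ on $I_j\times I_j$, and $\rho\le2^{1-|i-j|}$ on $I_i\times I_j$;* (ii) *each moment of $\zeta_j$ is bounded;* (iii) *$r_j\le C2^{-|j-j_0|/2}$ for some $j_0$.*

**Proof.** Part (i) follows from (A.1). Let $t_0$ be the left end of a block, and put $y(t)=-\log\rho(t_0,t)\in[0,\log2]$. For $s\le t$ in the block, (A.1) gives $2\{1-\rho(s,t)\}\le2\{y(t)-y(s)\}$. The Sudakov–Fernique comparison with Brownian motion and Gaussian concentration yield (ii).

Finally, $K_P(x,y)\ge P(x)\{1-P(x)\}P(y)\{1-P(y)\}$, so $a(s)a(t)\le\Gamma_P(s,t)$. Thus $r_ir_j\le2^{1-|i-j|}$. Choosing $j_0$ with $r_{j_0}\ge\frac12\sup_jr_j$ proves (iii). ∎

Let $Q_A(Z',\Gamma')$ be the program (3.1) for a continuous function $Z'$ and a continuous covariance $\Gamma'\ge0$, with $\mu$ carried by a compact set $A$. Suppose that $\Gamma'(s,t)\ge\sigma(s)\sigma(t)/k$ when $s,t\in A$ lie in one block. Then a maximizer exists, and

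$$\Gamma'\mu\ge Z'\text{ on }A,\text{ with equality }\mu\text{-a.e.},\qquad Q_A(Z',\Gamma')=\int Z'd\mu=\iint\Gamma'd\mu\,d\mu. \tag{A.2}$$

Using the equality at one point of a block gives

$$M_j(\mu):=\int_{I_j}\sigma\,d\mu\le k\sup_{I_j\cap A}(Z')_+/\sigma. \tag{A.3}$$

Write $Q_A=Q_A(Z_P,\Gamma_P)$. Nonnegativity of $\Gamma_P$ gives

$$Q_{A\cup A'}\le Q_A+Q_{A'},\qquad Q_A\le2\sum_{j:\,I_j\cap A\ne\emptyset}\zeta_j^2. \tag{A.4}$$

If $A$ lies to the left of $A'$, use the sum of their two maximizers as a trial measure. By (A.3) and Lemma A.1 the cross term has bounded expectation, so

$$0\le EQ_A+EQ_{A'}-EQ_{A\cup A'}\le C. \tag{A.5}$$

Finally, suppose that $A$ meets $J$ blocks. Choose a point $s_j\in A$ in each, and give it mass $c_0Z_P(s_j)_+/\sigma^2(s_j)$ for a small absolute constant $c_0$. Together with (A.4), this trial measure shows that

$$J/C\le EQ_A\le CJ. \tag{A.6}$$

From now on, unless stated otherwise, $Z$, $\Gamma$, $K$, $\sigma$, $a$ and the blocks $I_1,\ldots,I_J$ refer to $P=H^*$ on $[0,\infty]$. Put $v=H^*(1-H^*)$ and $\varepsilon(t)=1/\{\sqrt N\sigma(t)\}$. Note that $Nv\ge1/C$.

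**Lemma A.2.** *One has $J\le1+\log_2(N+1)$, and $\varepsilon\le C(2^{-j}+2^{j-J})$ on $I_j$. For $0<p<1/2$,*

$$\int\sqrt v\,(Nv)^{-p}\,d\pi_t\le C_p\,\sigma(t)\varepsilon(t)^{2p}. \tag{A.7}$$

**Proof.** The two pseudo-observations give $\rho(0,\infty)\ge1/(N+1)$, while (A.1) gives $\rho(0,\infty)\le2^{1-J}$. Direct calculation shows that

$$\rho(0,t)\ge\frac{1-H^*\kappa_t}{\sqrt{N+2}\,\sigma(t)},\qquad\rho(t,\infty)\ge\frac{H^*\kappa_t}{\sqrt{N+2}\,\sigma(t)}.$$

Adding these and using Lemma A.1(i) bounds $\varepsilon$.

Split the set $\{v\ge y\}$ according to whether $H^*\le1/2$. For two points in the same part, $K\ge y/2$. Hence $\pi_t\{v\ge y\}\le\min\{1,C\sigma(t)/\sqrt y\}$. Integration over $y$ gives $\int v^{1/2-p}d\pi_t\le C_p\sigma(t)^{1-2p}$, which is (A.7). ∎

Set $D(t)=\sqrt\nu\,(G_m-F_n)\kappa_t$ and $p=1/15$.

**Lemma A.3.** *On a suitable probability space there is $g=O_p(1)$ such that, for all $s,t$,*

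$$\big|D(t)-Z(t)+(\sqrt\nu+g)(F-G)\kappa_t\big|\le\xi\,\sigma(t)\varepsilon(t)^p, \tag{A.8}$$

$$|\Gamma_P(s,t)-\Gamma(s,t)|\le\xi\,\sigma(s)\sigma(t)\rho(s,t)^{1/2}\{\varepsilon(s)^p+\varepsilon(t)^p\}\quad\text{for }P=H_N,\ H_N^*. \tag{A.9}$$

*Moreover $\Gamma_{H_N^*}\ge\Gamma/\xi$. If $Z_{H_N^*}$ and $Z_{H^*}$ are formed from any common bridge, their difference is at most $\xi\sigma\varepsilon^p$.*

**Proof.** Csörgő, Csörgő, Horváth and Mason (1986) construct uniform empirical processes $\alpha_n$ and Brownian bridges $B^{(n)}$ with

$$\sup_{1/n\le s\le1-1/n}\frac{n^{1/5}|\alpha_n(s)-B^{(n)}(s)|}{\{s(1-s)\}^{3/10}}=O_p(1).$$

Outside this range both processes are $O_p(n^{-1/2})$. Since $F(1-F)+1/N\le Cv$, the quantile transformation gives a bridge $B_1$ with

$$|\sqrt n(F_n-F)-B_1(F)|\le\xi\sqrt v\,(Nv)^{-1/5}.$$

The same holds for $G_m$, with an independent bridge $B_2$.

Let $B$ be any bridge and $h=2^k/N$. On a bounded range, the Hölder norm of order $2/5$ of $s\mapsto h^{-1/2}B(hs)$ has a second moment bounded uniformly in $h$. By Chebyshev's inequality these norms are at most $\xi2^{k/75}$ for all $k\ge0$ at once. The same is true near $s=1$. Consequently

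$$|B(s)|\le\xi\sqrt v\,(Nv)^{1/75}\quad\text{if }s(1-s)\le Cv,$$

$$|B(s)-B(H^*)|\le\xi\sqrt v\,(Nv)^{-p}\quad\text{if }|s-H^*|\le\xi v(Nv)^{-1/5}.$$

The first bound shows that $|F_n-F|$ and $|G_m-G|$ are at most $\xi v(Nv)^{-1/5}$. The same then holds for $|P-H^*|$ when $P$ is $H$, $H_N$ or $H_N^*$. The second bound and (A.7) now prove the last assertion of the lemma.

Take an independent $g\sim N(0,\lambda(1-\lambda))$. By the law of total covariance, the Gaussian process

$$\sqrt\lambda\,B_2(G)-\sqrt{1-\lambda}\,B_1(F)+g\,(F-G)$$

has covariance $K_H$. After an extension of the space it equals $B(H)$ for a bridge $B$. Replace $B(H)$ by $B(H^*)$ and integrate against $\pi_t$. By (A.7), this proves (A.8).

Put $\omega=(Nv)^{-p}\le C$. The bound on $|P-H^*|$ gives

$$|K_P-K|(x,y)\le\xi K(x,y)\{\omega(x)+\omega(y)\}.$$

The integral $\iint K(x,y)\omega(x)\,\pi_s(dx)\pi_t(dy)$ is at most $C\Gamma(s,t)$. It is also the covariance of $\int B(H^*)\omega\,d\pi_s$ with $Z(t)$, so by (A.7) it is at most $C\sigma(s)\sigma(t)\varepsilon(s)^{2p}$. The geometric mean of these two bounds gives (A.9).

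Where $\xi\omega\le1/2$, the ratios $H_N^*/H^*$ and $(1-H_N^*)/(1-H^*)$ are at least $1/2$. Elsewhere $|H_N^*-H^*|\le\xi/N$, and both numerators are at least $1/(N+2)$. Thus both ratios exceed $1/\xi$ everywhere, and $\Gamma_{H_N^*}\ge\Gamma/\xi$. ∎

One consequence will be used twice. Suppose that, on $A$, the kernel $\Gamma'$ satisfies (A.9) and is at least $\sigma(s)\sigma(t)/\xi$ within blocks, and that $Z'\le Z+\xi\sigma\varepsilon^p$. By (A.3), the maximizers of both programs have $M_j\le\xi(1+\zeta_j)$. Substituting the primed maximizer into the unprimed program changes the objective unfavorably by at most

$$\xi\sum_j\Big(\sup_{I_j}\varepsilon^p\Big)(1+\zeta_j)\sum_i2^{-|i-j|/2}(1+\zeta_i).$$

The double sum has bounded expectation by Lemmas A.1 and A.2. Hence

$$Q_A(Z',\Gamma')\le Q_A+O_p(1). \tag{A.10}$$

If $|Z'-Z|\le\xi\sigma\varepsilon^p$, the opposite substitution gives equality in (A.10).

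**Proof of Theorem 3.1.** The bound $\delta\le C\log N$ follows from (A.6) and Lemma A.2. Goldstein, Nourdin and Peccati (2017, Theorem 1.1 and inequality (15) of arXiv:1411.6265) consider the squared norm of the projection of a standard Gaussian vector on a closed convex cone. If its mean is $\delta$, its variance lies in $[2\delta,4\delta]$, and it is within $8/\sqrt\delta$ in total variation of the normal law with the same mean and variance. Apply this to $Q_A$ for finite sets $A$ increasing to a dense set. By (A.4), $Q_A\to Q$ in $L^2$. This proves (ii).

For (i), bounded $N$ causes no difficulty, since $T\le2N\log2$. We may therefore assume that $|g|\le\sqrt\nu$. Then (1.1) and (A.8) give

$$D\le Z+\xi\sigma\varepsilon^p. \tag{A.11}$$

Fix an error probability. Outside an event of that probability, treat the finitely many variables $\xi$ below as bounded by a constant. Let $A=\{t:\varepsilon(t)\le1/R\}$, where the constant $R$ will be chosen large in terms of this error probability.

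By (A.9), $\Gamma_{H_N}\ge\sigma(s)\sigma(t)/4$ within blocks on $A$. By Lemma A.2, the complement of $A$ meets $O(\log R)$ blocks, so $0\le Q-Q_A=O_p(1)$. Let $\mu$ attain $q=Q_A(D,\Gamma_{H_N})$. By (A.10),

$$q\le Q+O_p(1),\qquad\text{with equality if }F=G.$$

In particular $q=O_p(\log N)$. It remains to show that $T=q+O_p(1)$.

Put $f=\int\kappa_t\,d\mu$. Since $0\le\kappa_t\le1$, the third absolute central moment of $\kappa_t$ under $H_N$ is at most $\xi\sigma^2(t)$. Minkowski's inequality and (A.3) give

$$N^{-1/2}\sup f+N^{-1/6}\|f-H_Nf\|_{L^3(H_N)}\le\xi\sum_j(1+\zeta_j)\sup_{I_j\cap A}\varepsilon^{1/3}. \tag{A.12}$$

By Lemma A.2 the expectation of this sum tends to zero uniformly as $R\to\infty$. For large $R$, with high probability, all the relative changes of mass used below are therefore at most $1/2$, and the sum of their absolute cubes is bounded.

*Lower bound.* The function $u=\sqrt\nu(f-H_Nf)$ belongs to $\mathcal U$. Theorem 2.1, Taylor's formula and (A.2) give

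$$T\ge2\ell(u)\ge2\int D\,d\mu-\iint\Gamma_{H_N}d\mu\,d\mu-C=q-C.$$

*Upper bound.* Put $h=(1-q/N)^{-1}$, and define

$$dF'=\Big\{1+\frac{h(1-\lambda)}{\sqrt\nu}(f-F_nf)\Big\}dF_n,\qquad dG'=\Big\{1-\frac{h\lambda}{\sqrt\nu}(f-G_mf)\Big\}dG_m.$$

The law of total covariance reads

$$(1-\lambda)\Gamma_{F_n}(s,t)+\lambda\Gamma_{G_m}(s,t)=\Gamma_{H_N}(s,t)-D(s)D(t)/N.$$

Together with $\int D\,d\mu=q$, it yields

$$\sqrt\nu\,(F'-G')\kappa_t=h\{\Gamma_{H_N}\mu(t)-D(t)\}.$$

On $A$ this is nonnegative by (A.2). Off $A$ it is at least $-hD(t)_+$. There $\sigma(t)<R/\sqrt N$, and only $O(\log R)$ blocks are involved. By (A.11), there is thus $\eta=O_p(1/N)$ with $(F'-G')\kappa_t\ge-\eta$ for all $t$.

Add mass $\eta$ to $F'$ at $0$ and to $G'$ at $\infty$, and divide both by $1+\eta$. The resulting pair satisfies (1.1), and the mass at $\infty$ may be moved to $z$ as in the proof of Theorem 2.1. In $F'$ and in $G'$ the relative changes of mass sum to zero over the observations. Their squares, over both samples, sum to $h^2(q-q^2/N)=hq$. Therefore

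$$T\le hq+C+2N\eta=q+O_p(1).$$

This proves (i).

For (iii), $\rho(s,t)$ computed under $F$ tends to zero as $s$ decreases to the lower endpoint, because $F(s)\to0$. For each $k$ there are thus $k$ increasing points whose consecutive correlations are below $1/2$. The same is true under $H^*$ for large $N$, so $J\to\infty$. Now apply (A.6), (i) and (ii). ∎

**Proof of Theorem 3.2.** Form $Q(H_N^*)$ and $Q'=Q(H^*)$ from one bridge that is independent of the data. Lemma A.3 and (A.10), with $A=[0,\infty]$, give $Q(H_N^*)=Q'+O_p(1)$. The variable $Q'$ has the law of $Q$ and is independent of the data.

Let $q_\alpha$ be the upper $\alpha$ quantile of $Q$. By Markov's inequality, for each small $\epsilon>0$ there is $C$ such that, with probability at least $1-\epsilon$,

$$q_{\alpha+\epsilon}-C\le\hat q\le q_{\alpha-\epsilon}+C.$$

Theorem 3.1(i) now proves (i). The normal approximation in Theorem 3.1(ii), whose scale $\tau$ diverges with $\delta$, proves (ii).

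For (iii), choose $t$ with $(G-F)\kappa_t>0$. For small $c_0>0$, the law of large numbers shows that $\ell(c_0N\kappa_t)/N$ stays above a positive constant with probability tending to one. On the other hand, Theorem 3.1(ii) applied to $H_N$ gives $\hat q\le C\alpha^{-1}\log N$. ∎

**Proof of Theorem 4.1.** Again assume $|g|\le\sqrt\nu$. From (2.1) and $-m\le\hat u\le n$,

$$\hat F\hat u=\hat G\hat u=0,\qquad\hat F\ge\lambda F_n,\qquad\hat G\ge(1-\lambda)G_m,\qquad\hat\mu[0,\infty]\le N,$$

where the middle inequalities hold between measures. Put $P=(1-\lambda)\hat F+\lambda\hat G$. At a point $t$ of the support of $\hat\mu$, the equation $\hat F\kappa_t=\hat G\kappa_t$ and (2.1) give

$$\Gamma_P\hat\mu(t)=P(\hat u\kappa_t)=\sqrt\nu\,D(t).$$

Since $P\ge\lambda(1-\lambda)H_N$ as measures, $\Gamma_{H_N^*}\le\Gamma_{H_N}+2/N\le C\Gamma_P+2/N$. Hence $\Gamma_{H_N^*}\hat\mu(t)\le C\sqrt N D(t)+2$ at these points. Use (A.11), $\Gamma_{H_N^*}\ge\Gamma/\xi$ and $\sqrt N\sigma\ge1/C$ to obtain

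$$M_j(\hat\mu)\le\xi\sqrt N(1+\zeta_j). \tag{A.13}$$

Next write $\hat F\{X_i\}=(1+y_i)F_n\{X_i\}$, and let $e$ be the mass of $\hat F$ off the $X$ sample. Then $\sum_i y_i=-ne$, so

$$\sum_i\{y_i-\log(1+y_i)\}+ne\le T/2.$$

Because $y_i\ge-(1-\lambda)$,

$$0\le y_i-\hat u(X_i)/n=\frac{y_i^2}{1+y_i}\le C\{y_i-\log(1+y_i)\}.$$

It follows that $\|\hat F-(1+\hat u/n)F_n\|_{TV}\le CT/n$. Integrating the constant function gives $|F_n\hat u|\le CT$. Therefore

$$\big\|\hat F-F_n-n^{-1}(\hat u-F_n\hat u)F_n\big\|_{TV}\le CT/n=O_p(N^{-1}\log N). \tag{A.14}$$

Finally,

$$F_n|\kappa_t-F_n\kappa_t|\le2\int F_n(1-F_n)\,d\pi_t\le\xi a(t).$$

By (A.13) and Lemma A.1(iii),

$$F_n|\hat u-F_n\hat u|\le\xi\sqrt N\sum_jr_j(1+\zeta_j)=O_p(\sqrt N).$$

With (A.14), this proves the assertion for $\hat F$. The argument for $\hat G$ is the same. ∎

**Proof of Theorem 4.2.** Let $\|\cdot\|_r$ be the norm of $L^r(H)$, and let $\sigma_H$ and $a_H$ be the functions of Lemma A.1 for $P=H$. Then $\|\phi_t\|_1$ lies between $a_H/\sigma_H$ and $2a_H/\sigma_H$. The map $t\mapsto\phi_t$ is continuous from $S$ into $L^2(H)$, so Lemma A.1 extends to the adjoined point $\infty$.

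At an open end of $S$, $\|\phi_t\|_1\to0$. At the lower end this holds because $H(t)\to0$. At the upper end it holds because $\{H(x\wedge t)\}^2=o(H(x\wedge t)^2)$ when the variance is infinite. Thus the closed blocks of $H$ and the sets $\{\|\phi_t\|_1\ge\eta\}$ are compact in $S$.

*Uniqueness.* In this paragraph the blocks, $\rho$ and $r_j$ are those of $H$. On $\mathcal C$ the covariance of $V$ is $\rho$, so the block suprema $\zeta_j$ of $|V|$ over $\mathcal C$ have bounded moments. Any solution of (4.2) has $\mu(I_j)\le2\zeta_j$. By Lemma A.1(iii), $U\in L^1(H)$.

Let $\Lambda$ be the difference of two solutions, and put $\chi=(1-|j-j_0|/R)_+$ on $I_j$. Complementarity in (4.2) gives

$$\iint\chi(t)^2\rho(s,t)\,\Lambda(ds)\Lambda(dt)\le0.$$

Symmetrize, as in the IMS localization formula (Cycon, Froese, Kirsch and Simon (1987)), to get

$$\Big\|\int\chi\phi_t\,d\Lambda\Big\|_2^2\le\frac12\iint\{\chi(s)-\chi(t)\}^2\rho\,d|\Lambda|\,d|\Lambda|\le\frac C{R^2}\sum_{|i-j_0|\le R}\sum_j(i-j)^22^{-|i-j|}\zeta_i\zeta_j.$$

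The last expression does not depend on the solutions, and its mean is $O(1/R)$. Also $\|\int(1-\chi)\phi_t\,d\Lambda\|_1\le C\sum_j(1-\chi|_{I_j})r_j\zeta_j\to0$ almost surely. Letting $R\to\infty$ shows that $\int\phi_t\,d\Lambda=0$.

*Tightness.* Put $\mu_N=\nu^{-1/2}\sigma_H\hat\mu$ and $U_N=\int\phi_t\,d\mu_N$, so that $\hat u-\sqrt\nu U_N$ is constant. Return to the blocks of $H^*$. Since $a_H\le Ca$ and $\sigma_H\le C\sigma$, (A.13) gives

$$\int_{\{\|\phi_t\|_1\le\eta\}}\|\phi_t\|_1\,d\mu_N\le\xi\sum_j(1+\zeta_j)\min(r_j,\eta). \tag{A.15}$$

The mean of the sum is bounded, and tends to zero with $\eta$ uniformly in $N$. So $\mu_N$ is bounded in probability on compact sets, and the part outside a large compact set contributes little to $U_N$ in $L^1(H)$.

The same is true in $L^1(F_n)$ and $L^1(G_m)$. Indeed, the linear bounds $F_n\le\xi F$ and $1-F_n\le\xi(1-F)$ (Shorack and Wellner (1986), Chapter 10) and the monotonicity of $\phi_t$ give $F_n|\phi_t|\le\xi\|\phi_t\|_1$, and likewise for $G_m$.

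*Expansion.* Let $S_0\subset S$ be compact. Uniformly over $\psi$ among the indicators $I_{[0,x]}$ and the functions $\phi_t$ with $t\in S_0$, we claim that

$$\begin{aligned}\sqrt n(\hat F-F_n)\psi&=\sqrt{1-\lambda}\,\mathrm{Cov}_F(\psi,U_N)+o_p(1),\\ \sqrt m(\hat G-G_m)\psi&=-\sqrt\lambda\,\mathrm{Cov}_G(\psi,U_N)+o_p(1).\end{aligned} \tag{A.16}$$

These functions form a VC-subgraph class with a square integrable envelope. The class is therefore Donsker, and its products obey the uniform law of large numbers (van der Vaart and Wellner (1996)). For uniformly bounded $\psi$, (A.16) follows from this law, (A.14) and (A.15). By (4.1), this covers every case except that of finite variance and unbounded support, in which $|\psi(x)|\le C(1+x)$.

In that case fix $x_0>x_H$, and treat $\psi I_{[0,x_0]}$ as a bounded function. For $x>x_0$ and $t\le x_0$, the value $\phi_t(x)$ does not depend on $x$ and is at most $C\|\phi_t\|_1$ in absolute value. The set $[x_0,\infty]$ is compact in $S$. Hence (A.15) and $F_n\hat u=O_p(\log N)$ give

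$$|\hat u(x)|\le\xi\sqrt N(1+x)\qquad(x>x_0).$$

Finite variance implies $z=o_p(\sqrt N)$. So $\hat u/N\to0$ uniformly on $(x_0,z]$. On this interval (2.1) leaves no mass off the respective samples, and it can be linearized with relative error $o_p(1)$. Since $F_n(1+x)^2$ and $G_m(1+x)^2$ are $O_p(1)$, (A.16) follows. The same splitting shows that the covariances of $\psi$ with $\phi_t$ are $O(\|\phi_t\|_1)$ for $t$ outside a large compact set.

*Passage to the limit.* Let $V_N$ be $V$ with the bridges replaced by the two empirical processes. By (A.16), uniformly on $S_0$,

$$\sqrt\nu(\hat F-\hat G)\phi_t=\sqrt\nu(F-G)\phi_t-V_N(t)+\{(1-\lambda)\mathrm{Cov}_F+\lambda\mathrm{Cov}_G\}(\phi_t,U_N)+o_p(1).$$

The left side is nonnegative and vanishes on the support of $\mu_N$. The first term on the right is nonnegative and vanishes exactly on $\mathcal C$.

Along a subsequence, the empirical processes and $\mu_N$ converge jointly in distribution, the measures in the vague topology. Use an almost sure representation, and (A.15) to control the ends of $S$. The display shows that the limit $\mu$ is carried by $\mathcal C$ and satisfies (4.2), because the weighted covariance equals $H(\phi_s\phi_t)$ on $\mathcal C\times\mathcal C$. This proves existence. By uniqueness, $U$ is determined by $(B_1,B_2)$, so all subsequences have the same limit law. Finally (A.15) and (A.16) give the stated convergence. ∎

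**Proof of Theorem 5.1.** On $[0,\infty)$, $\rho_b$ is the survival function of a sum of independent exponential variables with rates $1/2$ and $b$. It is log-concave, so (A.1) holds. Lemma A.1(i), (ii) and (A.2)–(A.6) therefore apply to the stationary process. Subadditivity gives the existence of $c(b)$. A full block has length equal to the median of this sum, which is comparable to $\max(1,1/b)$. The bounds on $c(b)$ follow from (A.6).

The uniform convergence theorem and Karamata's theorem (Bingham, Goldie and Teugels (1987)) give the limiting correlations under $F$. As $t\to0$, one has $\sigma_F^2(t)\asymp F(t)$, and the correlation of $\kappa_{rt}$ and $\kappa_t$ tends to

$$r^{\theta/2}\,\frac{\theta+2-\theta r}2=\rho_{1/2+1/\theta}(\theta\log r).$$

In case (ii), as $t\to\infty$, one has $\sigma_F^2(t)\asymp1-F(t)$, and the correlation tends to

$$\frac{(2-\beta)r^{\beta/2}-\beta r^{1-\beta/2}}{2(1-\beta)}=\rho_{1/\beta-1/2}(\beta\log r),$$

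with the continuous extension at $\beta=1$. Both limits are locally uniform in $0<r\le1$. Since $\Gamma_{F^*}=\Gamma_F+O(1/N)$, they remain valid under $F^*$ when $N\sigma_F^2(t)\to\infty$.

Fix $l$ and $\epsilon>0$. Choose $t_0$ small and $R$ large, and divide $\{t\le t_0:NF(t)\ge R\}$ into intervals of length $l$ in the variable $\theta\log t$. There are $(1+o(1))\log N/l$ of them, apart from one incomplete interval.

On each complete interval $A$,$$|EQ_A-EQ_{1/2+1/\theta}(l)|\le\epsilon.$$

To see this, note that the correlations converge uniformly as $t_0\to0$ and $R\to\infty$. The comparison in the proof of Lemma A.1 makes the standardized processes tight. The program is continuous in the process and the kernel by (A.3), and uniformly integrable by (A.4). In case (ii), divide $\{t\ge t_1:N(1-F(t))\ge R\}$ in the same way, using the variable $\beta\log t$.

The parts left out meet a bounded number of blocks. For the two extremes this follows from Lemma A.2, since $\varepsilon$ is bounded below there. For $[t_0,t_1]$ and the incomplete intervals it follows from convergence of the correlations.

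In case (i), all of $[t_0,\infty]$ meets a bounded number of blocks. Indeed, $K\ge0$ gives $\rho(s,t)\ge s\sigma(s)/\{t\sigma(t)\}$ for $s\le t$, so the increasing function $t\sigma(t)$ at least doubles across each full block. It is bounded above and below on $[t_0,\sqrt N]$, while $\varepsilon$ is bounded below on $[\sqrt N,\infty]$.

Repeated use of (A.5) now shows that every limit point of $\delta/\log N$ is within $C/l$ of $EQ_{1/2+1/\theta}(l)/l$, to which $EQ_{1/\beta-1/2}(l)/l$ is added in case (ii). Let $l\to\infty$. The assertion about $T$ follows from Theorem 3.1, since $T=\delta+O_p(\sqrt{\log N})$. ∎
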